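\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cond}{Condition}
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{A.\arabic{asm}}
\newtheorem*{harris}{Harris' theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Empirical Risk Minimization for Time Series:\\ A Short Proof of the Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brownlees and Llorens-Terrazas (2021) proved an oracle inequality for empirical risk minimization over recursive forecasts of a parameter-driven time series.
We give a short proof under the same assumptions.
It rests on two observations.
The current hidden state and the next forecast form a Markov chain in the plane that satisfies a minorization condition in one step.
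Moreover, H\"older's inequality turns the ergodicity of each prediction rule, taken alone, into the joint control of pairs of rules that chaining requires.
The argument uses no mixing coefficients and no exponential inequality.
It also improves the rate from $\sqrt{\log T/T}$ to $1/\sqrt T$.
\end{abstract}

\section{Introduction}

An oracle inequality compares a forecasting rule fitted to data with the best rule in a given class.
It requires no link between the class and the law of the data, so it is a natural guarantee for misspecified models.
Recursive forecasts, such as those of ARMA and GARCH models, pose a particular difficulty.
Each forecast depends on the whole history, and mixing of the series need not carry over to the losses.

\citet{BL21}, henceforth BL, obtained an oracle inequality for threshold recursions applied to a parameter-driven process and scored by a Bregman loss.
In this paper we give a simpler proof of their theorem.
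We show that the excess risk of the empirical risk minimizer is $O(T^{-1/2})$ in $L_q$ for some $q\geq4$.
Their statement, with their constant, then follows from Markov's inequality.

The proof in BL studies a three-dimensional Markov chain.
Its coordinates are the hidden state, the forecast, and a dominating process that bounds the sensitivity of the forecast to its parameters.
Since only two shocks arrive in each period, this chain has no one-step density.
BL prove a reachability property, a two-step minorization, aperiodicity, and a high-order drift inequality based on Kronecker powers.
They transfer the resulting ergodicity to a larger process and deduce uniform bounds on its mixing coefficients.
They conclude with a covering argument and the inequalities of Ibragimov, Davydov and Liebscher.

Our proof consists of four propositions.
The loss is Lipschitz in the parameter, with a constant that has bounded moments (Proposition \ref{prop:mom}).
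Conditional expected losses forget the past at a geometric rate in $L_1$ (Proposition \ref{prop:forget}).
Interpolating between these two facts bounds the increments of the gap between out-of-sample and in-sample risk (Proposition \ref{prop:incr}).
Chaining then bounds the oscillation of that gap (Proposition \ref{prop:chain}).

The interpolation is what shortens the argument.
It needs only moments of the Lipschitz constant, so the dominating process can be dropped from the Markov chain.
After the forecast is shifted by one period, each of the two remaining coordinates receives a fresh shock, and minorization is a triangular change of variables.
The interpolation also needs forgetting only in $L_1$, so a first-moment drift inequality is enough.
We cite just two general results, Harris' theorem and Burkholder's inequality, and state both below.

Three remarks place the argument in the literature.
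First, several ingredients come from BL.
These are the idea of embedding the algorithm in a Markov chain, the recursion and the Bregman identity behind the Lipschitz bound, and the use of the top regime for minorization.
Their Markov chain analysis builds in turn on \citet{LS05} and \citet{MS08}.

Second, the probabilistic devices are classical.
The martingale decomposition goes back to \citet{G69} and \citet{M75}, and dyadic chaining to Kolmogorov.
The closest precedent in method is \citet{H96}, who derives stochastic equicontinuity for Lipschitz classes of mixingales from moment inequalities.
Trading geometric decay against a Lipschitz bound to gain H\"older continuity is also familiar from the study of Poisson equations in stochastic approximation \citep{BMP90,AMP05}.
Our contribution is to show that these devices, applied to the shifted chain, give the theorem directly from the primitive assumptions.

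Third, other risk bounds for time series prediction, under different assumptions, include \citet{AW12}, \citet{MSS17} and \citet{L22}.
A journal version of BL appeared as \citet{BL24}.
We have not examined its text, and all statements and comparisons here refer to the 2021 version.

Sections \ref{sec:framework} and \ref{sec:erm} give the setting and the theorem, and Section \ref{sec:app} gives an example.
Section \ref{sec:proof} lays out the steps of the proof and Section \ref{sec:end} concludes.
The appendices prove each step in full.

\section{Basic Definitions and Assumptions}\label{sec:framework}

The setting is that of BL.
We write $r$ for their moment index $r_m$, $\|\cdot\|_q$ for the $L_q$ norm, and $|\cdot|_\infty$ for the maximum norm on $\R^p$.

\paragraph{Data generating process.}
Let $\mathcal Y$ be $\R$ or $\R_+$, and set $\underline\epsilon=-\infty$ in the first case and $\underline\epsilon=0$ in the second.
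The observations $Y_t\in\mathcal Y$ and the hidden states $H_t\in\operatorname{int}\mathcal Y$ start from fixed values $Y_0$ and $H_0$.
For $t\geq1$ they obey
\begin{equation}\label{eqn:dgp}
H_t=g_{h1}(H_{t-1})+g_{h2}(H_{t-1})\epsilon_{H\,t},\qquad
Y_t=g_{y1}(H_t)+g_{y2}(H_t)\epsilon_{Y\,t},
\end{equation}
where the pairs $\epsilon_t=(\epsilon_{Y\,t},\epsilon_{H\,t})$ are i.i.d.

\begin{asm}[Data generating process]\label{asm:dgp}
The four functions in \eqref{eqn:dgp} are Borel and locally bounded on $\R$, and the following hold for some $r\geq6$ and some positive $a_h,b_h,C_{y1},C_{y2}$.
\begin{enumerate}[(i)]
\item As $|h|\to\infty$, $|g_{h1}(h)|\leq a_h|h|+o(|h|)$ and $|g_{h2}(h)|\leq b_h|h|+o(|h|)$. Also $\inf|g_{h2}|>0$.
\item $|g_{y1}(h)|\leq C_{y1}|h|$, $|g_{y2}(h)|\leq C_{y2}(1\vee|h|)$ and $\inf g_{y2}>0$. If $\mathcal Y=\R_+$, then $g_{y1}\geq0$.
\item The shocks $\epsilon_{Y\,t}$ and $\epsilon_{H\,t}$ are independent, take values in $(\underline\epsilon,\infty)$ and belong to $L_{2r}$.
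They have densities $\phi_Y$ and $\phi_H$ with a positive lower bound on each compact subset of $(\underline\epsilon,\infty)$.
If $\mathcal Y=\R_+$, then $\log\epsilon_{Y\,t}\in L_{2r}$.
\item $\E(a_h+b_h|\epsilon_{H\,t}|)^{2r}<1$.
\end{enumerate}
\end{asm}

Suppose $\mathcal Y=\R_+$.
Since $H_{t+1}>0$ and $\epsilon_{H\,t+1}$ is unbounded above, we have $g_{h2}(H_t)>0$ a.s.
Replacing $g_{h2}$ by $|g_{h2}|$ therefore leaves the process unchanged, and we take $g_{h2}>0$ in this case.

\paragraph{Algorithms.}
Fix a partition of $\mathcal Y$ into intervals $\mathcal Y_1,\dots,\mathcal Y_K$, called regimes, with $\mathcal Y_K$ unbounded above.
A prediction rule is a vector $\theta=(\alpha_{0\,k},\alpha_{1\,k},\beta_{1\,k})_{k\leq K}$ of dimension $p=3K$.
Its forecasts start from a fixed value $f_{\theta\,0}=f$, common to all rules, and follow
\begin{equation}\label{eqn:forecast}
f_{\theta\,t}=\alpha_{0\,k}+\alpha_{1\,k}Y_{t-1}+\beta_{1\,k}f_{\theta\,t-1}\qquad\text{when }Y_{t-1}\in\mathcal Y_k .
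\end{equation}

\begin{asm}[Algorithms]\label{asm:algo}
(i) The class $\Theta$ is a nonempty subset of $[\underline\alpha_0,\overline\alpha_0]^K\times[\underline\alpha_1,\overline\alpha_1]^K\times[0,\overline\beta_1]^K$, where $\underline\epsilon<\underline\alpha_0<\overline\alpha_0<\infty$, $0<\underline\alpha_1<\overline\alpha_1<\infty$ and $\overline\beta_1<1$.
(ii) $p<r-2$.
\end{asm}

\paragraph{Loss function.}
Take a strictly convex, continuously differentiable function $\psi$ on an interval $\mathcal S$ that contains the forecasts.
Its Bregman loss is
\[
L(y,u)=\psi(y)-\psi(u)-\psi'(u)(y-u)\geq0 ,
\]
and we abbreviate $\ell_t(\theta)=L(Y_t,f_{\theta\,t})$.

\begin{cond}[Bregman]\label{cond:loss}
There is a constant $C_\psi$ such that, for every $t$,
(i) $Y_t\in\mathcal S$ a.s.,
(ii) $\sup_{\theta\in\Theta}\|\ell_t(\theta)\|_r<\infty$, and
(iii) $L(f_{\theta\,t},f_{\theta'\,t})\leq C_\psi(f_{\theta\,t}-f_{\theta'\,t})^2$ a.s.\ for all $\theta,\theta'\in\Theta$.
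\end{cond}

BL treat the bound in (ii) as a constant free of $t$, which enters the definition of their $\sigma$.
We read it in the same way.
This uniformity is used in one line of the proof, and Appendix \ref{app:trunc} shows that the theorem holds without it.

\section{Empirical Risk Minimization}\label{sec:erm}

Fix $\gamma>0$ and let $M=\lceil\gamma T\rceil$.
The empirical risk and the conditional out-of-sample risk of a rule are
\[
R_T(\theta)=\frac1T\sum_{t=1}^T\ell_t(\theta),\qquad
R(\theta)=\E\Big[\frac1M\sum_{t=T+1}^{T+M}\ell_t(\theta)\,\Big|\,Y_1,\dots,Y_T\Big].
\]
We compute $R(\theta)$ for all $\theta$ from one regular conditional distribution.
The empirical risk minimizer (ERM) $\hat\theta$ is any minimizer of $R_T$ over $\Theta$, selected as a measurable function of the sample.
Then $R(\hat\theta)$ is its conditional risk over the periods $T+1,\dots,T+M$.

\begin{thm}\label{thm:erm}
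Let Assumptions \ref{asm:dgp} and \ref{asm:algo} and Condition \ref{cond:loss} hold.
\begin{enumerate}[(i)]
\item For each $q\in[p+1,r)$ there is a constant $C$ such that, for all $T\geq1$,
\[
\Big\|R(\hat\theta)-\inf_{\theta\in\Theta}R(\theta)\Big\|_q\leq\frac C{\sqrt T}.
\]
\item For each $\sigma>0$ there is a constant $C_\sigma$ such that, for all $T\geq3$,
\[
R(\hat\theta)\leq\inf_{\theta\in\Theta}R(\theta)+47\sigma\sqrt{\frac{p\log T}T}
\]
with probability at least $1-C_\sigma/\log^2T$.
\end{enumerate}
\end{thm}

Theorem 1 of BL asserts the inequality in (ii) for large $T$, for one positive constant $\sigma$ specified in their Proposition 5, and with probability at least $1-1/\log T-o(1/\log T)$.
Part (ii) contains that statement, because it allows every $\sigma>0$ and $C_\sigma/\log^2T=o(1/\log T)$.

\subsection{Additional Discussion}

As in BL, the dimension $p$ is fixed.
Our constants depend on $p$ and on the model, as does the sample size beyond which their inequality applies.
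We do not track this dependence.

The set $\Theta$ need not be convex or closed, and Condition \ref{cond:loss} is used only for rules in $\Theta$.
In particular, we do not assume that $\psi$ has a second derivative or that $\psi'$ is globally Lipschitz.

\section{Applications}\label{sec:app}

\paragraph{Forecasting an AR(1) plus noise.}
We revisit the first example of BL.
Let $Y_t=H_t+\epsilon_{Y\,t}$ and $H_t=\mu_H+\varrho(H_{t-1}-\mu_H)+\epsilon_{H\,t}$, with independent Gaussian shocks and $\varrho\in[0,1)$.
Assumption \ref{asm:dgp} holds for any $r\geq6$ if we take $a_h\in(\varrho,1)$ and $b_h$ small.
The square loss satisfies Condition \ref{cond:loss} with $C_\psi=1$, by Proposition \ref{prop:mom}(i) below, whose proof does not involve the loss.
Hence, for any number of regimes and any finite $q$, the excess risk of the ERM is $O(T^{-1/2})$ in $L_q$.

\section{Proof of Theorem \ref{thm:erm}}\label{sec:proof}

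The hypotheses of Theorem \ref{thm:erm} are in force from now on.
We write $\E_s$ for expectation given $\epsilon_1,\dots,\epsilon_s$, so that $\E_0=\E$.
The letter $C$ denotes finite constants that may change from line to line.
They never depend on $\theta$, $\theta'$, $s$, $t$, $T$ or the truncation level $b$ used below.

We start with the moment bounds, which come from iterating scalar recursions.

\begin{prop}\label{prop:mom}
(i) The variables $H_t$, $Y_t$ and $\sup_{\theta\in\Theta}|f_{\theta\,t}|$ have $L_{2r}$ norms at most $C$.
(ii) For each $t\geq1$ there is a function $B_t$ of $Y_1,\dots,Y_t$ with $\|B_t\|_r\leq C$ such that, almost surely,
\[
|\ell_t(\theta)-\ell_t(\theta')|\leq B_t\,|\theta-\theta'|_\infty\qquad\text{for all }\theta,\theta'\in\Theta .
\]
\end{prop}

\subsection{Companion Markov Chain}

The forecast for period $t+1$ is known in period $t$.
We pair it with the current hidden state and set
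\[
X_{\theta\,t}=(H_t,f_{\theta\,t+1}),\qquad t\geq0 .
\]
By \eqref{eqn:dgp} and \eqref{eqn:forecast}, $X_{\theta\,t}$ is a fixed function of $X_{\theta\,t-1}$ and $\epsilon_t$.
These equations thus define a Markov kernel $P_\theta$ on $\R^2$.
The shock $\epsilon_{H\,t}$ moves the first coordinate, after which $\epsilon_{Y\,t}$ moves the second.

We use the following form of Harris' theorem, whose elementary proof is in \citet[Theorems 1.3 and 3.2]{HM11}.

\begin{harris}
Let $P$ be a Markov kernel, $V$ a finite nonnegative measurable function and $\nu$ a probability measure.
Suppose that, for some $\lambda,c\in(0,1)$, $c_0>0$ and $\overline V>2c_0/(1-\lambda)$,
\begin{equation}\label{eqn:harris}
PV\leq\lambda V+c_0,\qquad P(x,\cdot)\geq c\,\nu\quad\text{whenever }V(x)\leq\overline V .
\end{equation}
Then $P$ has an invariant probability measure $\pi$, and
\[
|P^nv(x)-\pi(v)|\leq C_0\,\rho_0^n\,(1+V(x))\sup|v|
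\]
for all $x$, all $n\geq0$ and all bounded measurable $v$.
The constants $C_0$ and $\rho_0\in(0,1)$ depend only on $\lambda$, $c$, $c_0$ and $\overline V$.
\end{harris}

\begin{lemma}\label{lem:chain}
The kernels $P_\theta$ satisfy \eqref{eqn:harris} with $V(h,u)=|h|+\kappa|u|$, where $\kappa>0$ and the constants $\lambda,c,c_0,\overline V$ are the same for all $\theta\in\Theta$.
\end{lemma}

Harris' theorem and a truncation of the loss give the next result.
It concerns two rules, but its proof treats the two chains separately and never needs ergodicity of the pair.

\begin{prop}\label{prop:forget}
There is $\rho\in(0,1)$ with the following property.
For $\theta,\theta'\in\Theta$ put $\Delta_t=\ell_t(\theta)-\ell_t(\theta')$.
Then $\mu=\lim_{t\to\infty}\E\Delta_t$ exists, and
\[
\|\E_s\Delta_t-\mu\|_1\leq C\rho^{t-s}\qquad\text{for }0\leq s<t .
\]
\end{prop}

\subsection{Establishing Performance Bounds for the ERM}

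Let $Z(\theta)=R(\theta)-R_T(\theta)$.
Since $R_T(\hat\theta)\leq R_T(\theta)$, we have $R(\hat\theta)-R(\theta)\leq Z(\hat\theta)-Z(\theta)$ for every $\theta\in\Theta$.
Therefore
\begin{equation}\label{eqn:basic}
0\leq R(\hat\theta)-\inf_{\theta\in\Theta}R(\theta)\leq\sup_{\theta,\theta'\in\Theta}|Z(\theta)-Z(\theta')| .
\end{equation}
Fix $q\in[p+1,r)$, which is possible by Assumption \ref{asm:algo}(ii).
Define $\eta\in(0,1)$ by $1/q=(1-\eta)+\eta/r$.
H\"older's inequality gives, for any random variable $W$,
\begin{equation}\label{eqn:holder}
\|W\|_q\leq\|W\|_1^{1-\eta}\,\|W\|_r^{\eta}.
\end{equation}
We apply this to $W=\E_s\Delta_t-\mu$.
The first factor decays geometrically by Proposition \ref{prop:forget}, and the second is small for nearby rules by Proposition \ref{prop:mom}.

To sum over time we use the inequality of \citet[Theorem 3.2]{B73}, followed by that of Minkowski.
For martingale differences $\xi_1,\dots,\xi_T$ and $q\geq2$ they give
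\begin{equation}\label{eqn:burk}
\Big\|\sum_{s=1}^T\xi_s\Big\|_q\leq C_q\Big\|\sum_{s=1}^T\xi_s^2\Big\|_{q/2}^{1/2}\leq C_q\sqrt T\max_{s\leq T}\|\xi_s\|_q ,
\end{equation}
where $C_q$ depends only on $q$.

\begin{prop}\label{prop:incr}
For all $\theta,\theta'\in\Theta$ we have $\|Z(\theta)-Z(\theta')\|_q\leq C\,|\theta-\theta'|_\infty^\eta/\sqrt T$.
\end{prop}

The exponent $\eta$ is large enough for chaining in dimension $p$, because
\begin{equation}\label{eqn:exponent}
q\eta=\frac{q-1}{1-1/r}>q-1\geq p .
\end{equation}

\begin{prop}\label{prop:chain}
We have $\big\|\sup_{\theta,\theta'\in\Theta}|Z(\theta)-Z(\theta')|\big\|_q\leq C/\sqrt T$.
\end{prop}

Together with \eqref{eqn:basic}, this yields Theorem \ref{thm:erm}.

\section{Conclusions}\label{sec:end}

The oracle inequality of BL follows from two properties of the loss process: Lipschitz dependence on the rule in $L_r$, and geometric forgetting in $L_1$.
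The two can be verified separately, since H\"older's inequality combines them.
Propositions \ref{prop:incr} and \ref{prop:chain} use no other feature of the model.
They therefore give the rate $1/\sqrt T$ for any bounded class of algorithms of dimension $p<r-1$ that has both properties.

\appendix

\section{Proofs of Sections \ref{sec:erm} and \ref{sec:proof}}

\begin{proof}[Proof of Theorem \ref{thm:erm}]
Part (i) is \eqref{eqn:basic} combined with Proposition \ref{prop:chain}.
For part (ii), take $q=p+1\geq4$.
By (i) and Markov's inequality, the bound fails with probability at most
$\big(C/(47\sigma\sqrt{p\log T})\big)^q\leq C_\sigma/\log^2T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
(i) By Assumption \ref{asm:dgp}(iv) we can choose $\zeta>0$ so small that $A_t=a_h+\zeta+(b_h+\zeta)|\epsilon_{H\,t}|$ has norm $\lambda_H=\|A_t\|_{2r}<1$.
Local boundedness and Assumption \ref{asm:dgp}(i)--(ii) give
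\begin{equation}\label{eqn:growth}
|H_t|\leq A_t|H_{t-1}|+C(1+|\epsilon_{H\,t}|),\qquad
|Y_t|\leq C(1+|H_t|)(1+|\epsilon_{Y\,t}|).
\end{equation}
By independence, $\|H_t\|_{2r}\leq\lambda_H\|H_{t-1}\|_{2r}+C$ and $\|Y_t\|_{2r}\leq C(1+\|H_t\|_{2r})$.
Both sequences are therefore bounded.

Let $C_\Theta=\sup_{\theta\in\Theta}|\theta|_\infty$.
Starting from $F_0=|f|$ and $G_0=0$, define
\[
F_t=C_\Theta(1+|Y_{t-1}|)+\overline\beta_1F_{t-1},\qquad
G_t=1+|Y_{t-1}|+F_{t-1}+\overline\beta_1G_{t-1}.
\]
As $\overline\beta_1<1$, the triangle inequality shows that $F_t$ and then $G_t$ are bounded in $L_{2r}$.
The active regime in \eqref{eqn:forecast} does not depend on the rule, so induction gives
\[
|f_{\theta\,t}|\leq F_t,\qquad|f_{\theta\,t}-f_{\theta'\,t}|\leq G_t\,|\theta-\theta'|_\infty .
\]

(ii) Put $u=f_{\theta\,t}$ and $v=f_{\theta'\,t}$.
Since $L(u,v)+L(v,u)=(\psi'(u)-\psi'(v))(u-v)$, Condition \ref{cond:loss}(iii) implies that, almost surely,
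\begin{equation}\label{eqn:psi}
|\psi'(u)-\psi'(v)|\leq2C_\psi|u-v| .
\end{equation}
The identity $L(y,u)-L(y,v)=L(v,u)+(\psi'(v)-\psi'(u))(y-v)$ now gives the Lipschitz bound with $B_t=C_\psi G_t(2|Y_t|+4F_t)$.
The Cauchy--Schwarz inequality gives $\|B_t\|_r\leq C$.
Outside one null set the bound holds on a countable dense subset of $\Theta$, and it extends to $\Theta$ because $\ell_t$ is continuous.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:forget}]
For $b\geq1$ let $L_b=\min(L,b)$, extended by zero outside $\mathcal S^2$, and put $\Delta_t^b=L_b(Y_t,f_{\theta\,t})-L_b(Y_t,f_{\theta'\,t})$.
Since $0\leq L-L_b\leq L^2/b$, Condition \ref{cond:loss}(ii) gives
\begin{equation}\label{eqn:trunc}
\sup|L_b|\leq Cb,\qquad\|\Delta_t-\Delta_t^b\|_1\leq C/b .
\end{equation}
The pair $(Y_t,f_{\theta\,t})$ is a fixed function of $X_{\theta\,t-1}$ and $\epsilon_t$.
Integrating out $\epsilon_t$ gives $\E_{t-1}L_b(Y_t,f_{\theta\,t})=v_b(X_{\theta\,t-1})$, where $v_b$ does not depend on $t$ and $|v_b|\leq Cb$.
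Hence, for $s<t$,
\[
\E_sL_b(Y_t,f_{\theta\,t})=P_\theta^{\,t-s-1}v_b(X_{\theta\,s}).
\]
By Lemma \ref{lem:chain}, Harris' theorem applies to $P_\theta$ and $P_{\theta'}$, with constants that do not depend on the rules.
Let $\pi_\theta$ and $\pi_{\theta'}$ be the invariant laws, and put $\mu_b=\pi_\theta(v_b)-\pi_{\theta'}(v_b)$.
Proposition \ref{prop:mom}(i) gives $\E V(X_{\theta\,s})\leq C$, and likewise for $\theta'$.
With \eqref{eqn:trunc} we obtain
\begin{equation}\label{eqn:twoterms}
\|\E_s\Delta_t-\mu_b\|_1\leq Cb\rho_0^{t-s}+C/b .
\end{equation}
Take $s=0$ and let $t\to\infty$.
The upper and lower limits of $\E\Delta_t$ both lie within $C/b$ of $\mu_b$.
As $b$ is arbitrary, the limit $\mu$ exists and $|\mu-\mu_b|\leq C/b$.
We may thus replace $\mu_b$ by $\mu$ in \eqref{eqn:twoterms}.
The choice $b=\rho_0^{-(t-s)/2}$ proves the claim with $\rho=\sqrt{\rho_0}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:incr}]
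Let $\delta=|\theta-\theta'|_\infty$ and $D_t=\Delta_t-\mu$.
Proposition \ref{prop:mom} gives $\|\Delta_t\|_r\leq C\delta$.
Hence $|\mu|\leq C\delta$ and $\|\E_sD_t\|_r\leq C\delta$.
Proposition \ref{prop:forget} gives $\|\E_sD_t\|_1\leq C\rho^{t-s}$ for $s<t$, and this also holds for $s=t$ because $\delta$ is bounded.
By \eqref{eqn:holder}, $\|\E_sD_t\|_q\leq C\rho^{(1-\eta)(t-s)}\delta^\eta$.
Summing over $t$,
\begin{equation}\label{eqn:key}
\sum_{t\geq s\vee1}\|\E_sD_t\|_q\leq C\delta^\eta\qquad\text{for every }s\geq0 .
\end{equation}
The constant $\mu$ cancels between the two risks, so
\[
Z(\theta)-Z(\theta')=\E\Big[\frac1M\sum_{t=T+1}^{T+M}\E_TD_t\,\Big|\,Y_1,\dots,Y_T\Big]-\frac1T\sum_{t=1}^TD_t .
\]
By Jensen's inequality and \eqref{eqn:key}, the first term has $L_q$ norm at most $C\delta^\eta/M$, and $M\geq\gamma T$.
For the second term, telescoping gives
\[
\sum_{t=1}^TD_t=\sum_{t=1}^T\E_0D_t+\sum_{s=1}^T\xi_s,\qquad
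\xi_s=\sum_{t=s}^T(\E_sD_t-\E_{s-1}D_t).
\]
The $\xi_s$ are martingale differences.
By \eqref{eqn:key}, the sum $\sum_t\E_0D_t$ and each $\xi_s$ have $L_q$ norm at most $C\delta^\eta$.
Inequality \eqref{eqn:burk} yields $\|\sum_{t=1}^TD_t\|_q\leq C\delta^\eta\sqrt T$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
Each $B_t$ has an a.s.\ finite conditional mean given the sample.
By Proposition \ref{prop:mom}(ii), $Z$ is therefore a.s.\ continuous on $\Theta$.

Enclose $\Theta$ in a half-open cube.
For each $j\geq0$, split this cube into $2^{jp}$ equal half-open subcubes, and choose a point of $\Theta$ in every subcube that meets $\Theta$.
Let $\theta^{(j)}$ be the point chosen in the subcube that contains $\theta$.
Then $\theta^{(0)}$ does not depend on $\theta$, and $\theta^{(j)}\to\theta$.
By continuity,
\[
Z(\theta)-Z(\theta^{(0)})=\sum_{j\geq1}\big[Z(\theta^{(j)})-Z(\theta^{(j-1)})\big].
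\]
The pair $(\theta^{(j)},\theta^{(j-1)})$ is determined by the subcube of level $j$ that contains $\theta$.
It thus takes at most $2^{jp}$ values, and its two points are within $C2^{-j}$ of each other.
Using $\|\max_{i\leq N}|W_i|\|_q\leq N^{1/q}\max_{i\leq N}\|W_i\|_q$ and Proposition \ref{prop:incr}, we get
\[
\Big\|\sup_{\theta\in\Theta}|Z(\theta)-Z(\theta^{(0)})|\Big\|_q\leq\frac C{\sqrt T}\sum_{j\geq1}2^{jp/q}\,2^{-j\eta}.
\]
The series converges by \eqref{eqn:exponent}, and the triangle inequality gives the claim.
\end{proof}

\section{Drift and Minorization}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Let $(H',U')$ be the state reached in one step from $(h,u)$, and let $Y'$ be the observation generated in that step.

\emph{Drift.}
By \eqref{eqn:growth}, $\E|H'|\leq\lambda_H|h|+C$ and $\E|Y'|\leq C(1+|h|)$.
By \eqref{eqn:forecast}, $\E|U'|\leq C_1(1+|h|)+\overline\beta_1|u|$ for a constant $C_1$ free of $\theta$.
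Choose $\kappa>0$ with $\lambda_H+\kappa C_1<1$.
Then $P_\theta V\leq\lambda V+c_0$, with $\lambda=\max(\lambda_H+\kappa C_1,\overline\beta_1)<1$ and some $c_0>0$ free of $\theta$.

\emph{Minorization.}
Fix $\overline V>2c_0/(1-\lambda)$.
The set $\Lambda=\{V\leq\overline V\}$ is bounded.
Choose a closed unit interval $I$ so far to the right that $h'\geq g_{h1}(h)+1$ for all $h'\in I$ and $(h,u)\in\Lambda$.
Next choose a closed unit interval $J$ so far to the right that
\[
y=\frac{u'-\alpha_{0\,K}-\beta_{1\,K}u}{\alpha_{1\,K}}
\qquad\text{satisfies}\qquad y\in\mathcal Y_K\quad\text{and}\quad y\geq1+\sup_Ig_{y1}
\]
for all $u'\in J$, $(h,u)\in\Lambda$ and $\theta\in\Theta$.
Assumption \ref{asm:algo}(i) makes this possible, and it also bounds $y$ above.

The chain moves from $(h,u)\in\Lambda$ to $(h',u')\in I\times J$ when the shocks equal
\[
e_H=\frac{h'-g_{h1}(h)}{g_{h2}(h)},\qquad e_Y=\frac{y-g_{y1}(h')}{g_{y2}(h')} .
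\]
Both numerators lie in $[1,C]$.
Both denominators lie in $[1/C,C]$ in absolute value, and they are positive when $\mathcal Y=\R_+$.
So $e_H$ and $e_Y$ stay in a fixed compact subset of $(\underline\epsilon,\infty)$.
Change variables from $e_H$ to $h'$ and then, for fixed $h'$, from $e_Y$ to $u'$.
Both maps are affine.
This shows that, on $I\times J$, the measure $P_\theta((h,u),\cdot)$ dominates the measure with density
\[
\frac{\phi_H(e_H)}{|g_{h2}(h)|}\cdot\frac{\phi_Y(e_Y)}{\alpha_{1\,K}\,g_{y2}(h')} .
\]
By Assumption \ref{asm:dgp}(iii), this density is at least some $c\in(0,1)$ that does not depend on $h$, $u$, $h'$, $u'$ or $\theta$.
Hence \eqref{eqn:harris} holds with $\nu$ uniform on $I\times J$.
\end{proof}

\section{A Remark on Condition \ref{cond:loss}(ii)}\label{app:trunc}

This appendix is needed only if the bound in Condition \ref{cond:loss}(ii) is allowed to depend on $t$.
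Uniformity was used only for \eqref{eqn:trunc}, and another choice of $L_b$ gives \eqref{eqn:trunc} without it.

Let $a=\sqrt b$, and let $m$ be the atomless Stieltjes measure of $\psi'$.
Let $O$ be the union of all intervals $(u,v)$ with $u,v\in\mathcal S\cap[-a,a]$ and $m((u,v))\leq2C_\psi(v-u)$.
A compact subset of $O$ has a minimal finite cover by such intervals, and no point belongs to three members of a minimal cover.
Their total length is thus at most $4a$, so $m(O)\leq8C_\psi a$.
Define
\[
L_b(y,v)=\mathbf 1_{\{|y|\leq a\}}\int_{O\cap(-\infty,v)}(z-y)\,m(dz).
\]
Then $|L_b|\leq16C_\psi b$.
Integration by parts gives $L(y,v)-L(y,u)=\int_u^v(z-y)\,m(dz)$.
By \eqref{eqn:psi}, it follows that $\Delta_t^b=\Delta_t$ a.s.\ on the event $\{|Y_t|\vee F_t\leq a\}$.
The complement of this event has probability at most $Ca^{-2r}=Cb^{-r}$.
Also $\|\Delta_t-\Delta_t^b\|_2\leq Cb$, by Proposition \ref{prop:mom}(ii).
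The Cauchy--Schwarz inequality now gives $\|\Delta_t-\Delta_t^b\|_1\leq Cb^{1-r/2}\leq C/b$, as required.

\end{document}
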